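# SHARP BOUNDS ON THE LOSS FROM TIGHTER BOUNDING FUNCTIONS IN BRANCH-AND-BOUND ALGORITHMS WITH INCONSISTENT DOMINANCE RELATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Tighter bounding functions can slow down a branch-and-bound algorithm that also uses a dominance test. Ibaraki proved that this cannot happen under a fixed heuristic search function if the dominance relation is consistent with the lower bounding function. We determine what happens without consistency. Suppose that each partial problem has at most $b$ sons and that consistency holds with a delay of $k$ levels. Then tightening both bounds multiplies the number of decomposed problems by at most $b^k$. The case $k=0$ already extends Ibaraki's theorems. The factor is sharp, and no randomized zero-error procedure that sees bounds and dominance only on generated problems can guarantee a smaller one. We also give a necessary and sufficient condition for tightening never to cause an additional problem to be decomposed, whatever the upper bounding function and heuristic function. This condition can be tested in time polynomial in the size of the tree, whereas the corresponding question for the total count alone is coNP-hard. Under best-bound search for all optimal solutions, a delay of one level already permits an exponential loss. A modified dominance test restores the factor $b^k$ under a strict form of the dominance axioms.

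## 1. Introduction

A branch-and-bound algorithm discards a partial problem either because its lower bound is poor relative to the incumbent, or because another generated problem dominates it. These two tests can work against each other. A tighter bound may remove a problem whose descendants would have dominated many others.

Following Kohler and Steiglitz [8], Ibaraki [6] studied when this interference is harmless. His main positive results (Theorems 3.3 and 5.4 of [6]) concern a fixed heuristic search function. They state that tightening the lower bounding function $g$, or the upper bounding function $u$, does not increase the number of decomposed problems, provided that the dominance relation $D$ is *consistent* with $g$. His counterexamples show that the hypothesis cannot simply be dropped. They do not show how large the loss can be, what hypothesis is really needed, or whether another algorithm could avoid the loss.

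Related work has taken other directions. Sufficient conditions against anomalies of parallel branch-and-bound are given in [2, 9]. Torralba [11] showed that A* with dominance pruning is optimally efficient under consistency restrictions, but not in general. Shah, Dey and Molinaro [10] and Cheng and Basu [1] obtained exponential increases in tree size from cutting planes that alter the branching decisions. That mechanism is absent here, since the branching structure is fixed. We know of no earlier answer to the three questions above.

This paper answers them in the model of [6]. Section 2 defines *$k$-consistency*. Every dominance relation has this property for some $k$, and consistency implies it for $k=0$. Let $A_1$ use tighter bounds than $A_2$ and the same heuristic search function, and let $T$ count decomposed problems. Section 3 proves that, if nodes have at most $b$ sons and $D$ is $k$-consistent with the bounds of $A_1$, then

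$$T(A_1)\le\max\{T(A_2),\ b^k(T(A_2)-1)\},$$

and that equality is attained. Section 4 gives the exact condition on $g$ and $D$ under which every problem decomposed by $A_1$ is decomposed by $A_2$, for all upper bounding functions, weaker bounds and heuristic functions. Section 5 treats best-bound search for all optimal solutions. Section 6 shows that no zero-error procedure with the same access to bounds and dominance has a better worst-case factor than $b^k$.

## 2. Branch-and-Bound Algorithm and Degrees of Consistency

We recall the model of [6]. The partial problems form a finite rooted tree with node set $\mathscr P$, root $P_0$ and leaf set $\mathscr T$. Each node has at most $b$ sons, where $b\ge2$. The father of $P$ is $P^-$. A node counts as its own ancestor and descendant unless the word *proper* is used. The optimal value $f(P)\in\mathbb R\cup\{\infty\}$ of a non-leaf node is the minimum of the values of its sons. We assume that $f^*=f(P_0)$ is finite.

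A *bounding triple* $\beta=(\mathscr G,g,u)$ consists of a set $\mathscr G\supset\mathscr T$ of directly solved nodes and two functions, such that

- $\mathscr G$ is closed under taking descendants;
- $g\le f\le u$, with equalities on $\mathscr G$;
- $g(P^-)\le g(P)$ for $P\ne P_0$.

We call $\beta_1$ *tighter* than $\beta_2$, and $\beta_2$ *weaker* than $\beta_1$, if $\mathscr G_1\supset\mathscr G_2$, $g_1\ge g_2$ and $u_1\le u_2$.

Either all optimal solutions or a single one may be sought. To treat the two cases together, let $x\rhd y$ mean $x>y$ in the first case and $x\ge y$ in the second. Results hold in both cases unless stated otherwise.

A *dominance relation* $D$ is a partial order on $\mathscr P$. We write $Q\prec P$, and say that $Q$ *dominates* $P$, if $QDP$ and $Q\ne P$. The following are required.

**(D1)** $Q\prec P$ implies $f(P)\rhd f(Q)$, where two infinite values are also allowed.

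**(D2)** If $Q\prec P$ and $P'$ is a descendant of $P$, then $Q'DP'$ for some descendant $Q'$ of $Q$.

For a single optimal solution, [6] imposes further conditions that make the algorithm correct. We assume them, and use only the consequence that the final incumbent value is $f^*$.

**The algorithm.** Initially only $P_0$ is generated, and the incumbent value is $z=\infty$. A generated node is *active* until it is tested. While active nodes remain, a search function selects one, say $P$, and $z$ is replaced by $\min\{z,u(P)\}$. Then $P$ is terminated if

1. $P\in\mathscr G$ (*test by $\mathscr G$*), or
2. $g(P)\rhd z$ (*lower bound test*), or
3. some generated node dominates $P$ (*dominance test*).

Otherwise $P$ is *decomposed*, which generates its sons.

*Heuristic search* selects the active node minimizing a fixed injective function $h$. Depth-first and breadth-first search are special cases. *Best-bound search* selects an active node minimizing $g$, with arbitrary tie breaking.

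For an algorithm $A$, let $T(A)$ be the number of decomposed nodes and $M(A)$ the largest number of simultaneously active nodes. Let $B(A)$ be the number of nodes decomposed before the solution set becomes final. For a single solution, this happens when $z$ reaches $f^*$. For all solutions, it happens at the last test of a node $P\in\mathscr G$ with $f(P)=f^*$.

In [6], $D$ is called *consistent* with $g$ if $Q\prec P$ implies $g(P)\rhd g(Q)$. We relax this by moving up from $Q$ and down from $P$. Call $P$ *eligible* if $P\notin\mathscr G$ and $g(P)\rhd u(P_0)$ fails. Only eligible nodes can be decomposed.

**Definition.** For an integer $k\ge0$, $D$ is *$k$-consistent* with $\beta$ if

$$g(P')\rhd g(Q^-)$$

whenever $Q\ne P_0$, $Q\prec P$, and $P'$ is an eligible descendant exactly $k$ levels below $P$.

Consistency implies $0$-consistency, since $g(Q^-)\le g(Q)$. Every $D$ is $k$-consistent when $k$ is the height of the tree.

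For a nonempty set $C$ closed under taking ancestors, let $\partial C$ be the set of sons of members of $C$ that lie outside $C$.

**Lemma 2.1.** Let $C\subset E$ be nonempty sets closed under taking ancestors. Suppose that $\partial C\not\subset E$, and that no node of $E$ lies exactly $k$ levels below a node of $\partial C$. Then $|E|\le b^k|C|$.

**Proof.** The members of $C$ have at most $b|C|$ sons, of which $|C|-1$ belong to $C$. Thus $|\partial C|\le(b-1)|C|+1$, and $|\partial C\cap E|\le(b-1)|C|$. The set $E\setminus C$ lies in the top $k$ levels of the subtrees rooted in $\partial C\cap E$. Hence

$$|E\setminus C|\le(b-1)|C|\cdot\frac{b^k-1}{b-1}=(b^k-1)|C|.\qquad\square$$

## 3. Power of Bounding Functions under Heuristic Search

In this section and the next, $A_1$ and $A_2$ share the tree, $f$, $D$ and $h$. They use triples $\beta_1$ and $\beta_2$, with $\beta_1$ tighter. We first show how large the loss can be.

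**Theorem 3.1.** For all $b\ge2$, $k\ge1$ and $n\ge1$, there is an example in which $D$ is $k$-consistent with $\beta_1$, $T(A_2)=n+1$ and $T(A_1)=b^kn$. The search may be taken to be depth-first or breadth-first.

**Proof.** Take an ordered tree whose set $C$ of non-leaf nodes has $n$ members, each with $b$ sons. Let $W$ be the first of the $(b-1)n+1$ nodes of $\partial C$ selected by the chosen search, with priority from left to right. Give $W$ one son $Q$, a leaf of value $1$. Make every other node of $\partial C$ the root of a complete $b$-ary tree of height $k$, with leaves of value $2$. Let $Q$ dominate every node of these trees, with no other dominance. Conditions (D1) and (D2) hold.

Put $\mathscr G_1=\mathscr T\cup\{W\}$ and $\mathscr G_2=\mathscr T$. Let $g_i=0$ outside $\mathscr G_i$, and let $u_1=u_2$ equal $f$ on $\mathscr G_1$ and $\infty$ elsewhere. A node $k$ levels below a dominated node is a leaf, so $D$ is $k$-consistent.

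The algorithm $A_2$ decomposes $C$ and $W$, and terminates the rest of $\partial C$ by dominance. The algorithm $A_1$ terminates $W$ and never generates $Q$. It therefore decomposes every other non-leaf node, and there are $n+(b-1)n(b^k-1)/(b-1)=b^kn$ of these. $\square$

To prove that nothing worse can occur, we put both computations on one clock, as in [5, Proposition 4.3] and [6]. Let $S_1,S_2,\dots$ be the order in which $h$ selects all nodes when every non-leaf node is decomposed. Each $A_i$ can be regarded as proceeding in *steps*: at step $t$ it tests $S_t$ if $S_t$ has been generated, and otherwise does nothing. Indeed, by induction its active set before step $t$ is contained in that of the unpruned computation, on which $S_t$ minimizes $h$. If $S_t$ has not been generated by then, it never will be, since its father precedes it.

Let $N_i(t)$, $E_i(t)$ and $z_i(t)$ be the generated set, the decomposed set and the incumbent value of $A_i$ after step $t$. Let $K(t)$ be the set of nodes that $A_1$ has terminated by then through the test by $\mathscr G$ or the lower bound test. In either case,

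$$g_1(W)\ge z_1(t)\qquad(W\in K(t)).\tag{3.1}$$

Define the *shadow*

$$\Sigma(t)=\{P\mid QDP\text{ for some proper descendant }Q\text{ of a node of }K(t)\}.$$

The shadow grows with $t$. By (D2), it contains the descendants of its members. By transitivity, it contains every node dominated by a member. By (D1) and (3.1), its members satisfy $f(P)\ge z_1(t)$.

Without consistency, extra nodes of either algorithm can cause terminations that give rise to extra nodes of the other. The next lemma, which needs no consistency assumption, confines all such effects to the shadow.

**Lemma 3.2.** For every step $t$:

(a) $z_1(t)\le z_2(t)$;

(b) the symmetric difference of $N_1(t)$ and $N_2(t)$ is contained in $\Sigma(t)$;

(c) if $A_1$ decomposes $S_t$ and $A_2$ does not, then $S_t\in\Sigma(t-1)$.

**Proof.** Statements (a) and (b) hold before the first step. Assume them for $t-1$, and put $P=S_t$.

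Suppose first that $P\in\Sigma(t-1)$. Then (c) holds. The sons of $P$ lie in the shadow, which gives (b). Also $u_2(P)\ge f(P)\ge z_1(t-1)$, so $z_2(t)\ge z_1(t-1)\ge z_1(t)$.

Suppose next that $P\notin\Sigma(t-1)$. By (b), both algorithms have generated $P$ or neither has. In the latter case nothing changes. In the former, (a) follows from $u_1(P)\le u_2(P)$. No node dominating $P$ lies in $\Sigma(t-1)$, so by (b) the two dominance tests give the same answer. If $A_2$ terminates $P$ by one of the other tests, then so does $A_1$, by tightness and (a). This proves (c). Finally, if only $A_1$ terminates $P$, then $P\in K(t)$. Its sons belong to $\Sigma(t)$, which proves (b). $\square$

**Theorem 3.3.** Suppose that $D$ is $k$-consistent with $\beta_1$. Then

$$T(A_1)\le\max\{T(A_2),\ b^k(T(A_2)-1)\},$$

$$B(A_1)\le\max\{B(A_2),\ b^k(B(A_2)-1)\}.$$

If $k=0$, then $E_1(t)\subset E_2(t)$ for all $t$, and $M(A_1)\le M(A_2)$.

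**Proof.** We first prove the following assertion.

$(*)$ If $A_1$ decomposes $R$ and $A_2$ does not, then $A_1$ decomposes no node exactly $k$ levels below $R$.

Let $R=S_t$. By Lemma 3.2(c), $QDR$ for a proper descendant $Q$ of some $W\in K(t-1)$. Since $A_1$ never generates $Q$, we have $Q\ne R$. Every eligible $P'$ lying $k$ levels below $R$ therefore satisfies

$$g_1(P')\rhd g_1(Q^-)\ge g_1(W)\ge z_1(t-1).$$

Such a node can be tested only at step $t$ or later, and is then terminated. This proves $(*)$.

For $k=0$, assertion $(*)$ gives $E_1(t)\subset E_2(t)$. The active set of $A_i$ after step $t$ is $N_i(t)\setminus\{S_1,\dots,S_t\}$, so $M(A_1)\le M(A_2)$ follows.

For general $k$, fix $t$ and suppose that $E_1(t)\not\subset E_2(t)$. Consider the first step at which only one algorithm decomposes a node, say $V$. The generated sets are equal before that step. By tightness and Lemma 3.2(a), it is $A_2$ that decomposes $V$. Moreover $V\ne P_0$, since $E_1(t)$ is nonempty.

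Put $C=E_1(t)\cap E_2(t)$. Then $V\in\partial C\setminus E_1(t)$ and $|C|\le|E_2(t)|-1$. Assertion $(*)$ applies to every node of $\partial C\cap E_1(t)$, so Lemma 2.1 gives $|E_1(t)|\le b^k|C|$. In all cases, therefore,

$$|E_1(t)|\le\max\{|E_2(t)|,\ b^k(|E_2(t)|-1)\}.\tag{3.2}$$

Taking the last step proves the bound on $T$.

Let $\tau_i$ be the step at which the solution set of $A_i$ becomes final, so that $B(A_i)=|E_i(\tau_i-1)|$. By (3.2), it suffices to prove $\tau_1\le\tau_2$. For a single solution this follows from Lemma 3.2(a).

For all solutions, a node of value $f^*$ is never terminated by the lower bound test or by dominance. The node $S_{\tau_1}$ has value $f^*$, and its proper ancestors lie outside $\mathscr G_1\supset\mathscr G_2$. Starting at $S_{\tau_1}$, descend through nodes of value $f^*$ until a node of $\mathscr G_2$ is met. The algorithm $A_2$ tests this node at step $\tau_1$ or later. Hence $\tau_1\le\tau_2$. $\square$

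By Theorem 3.1, the bound on $T$ is exact. The case $k=0$ contains Theorems 3.3 and 5.4 of [6] under a weaker hypothesis. The weakening matters when a consistent bound is improved by looking ahead.

**Corollary 3.4.** Let $D$ be consistent with a lower bounding function $g_0\le g_1$, and let $j\ge1$. Suppose that $g_1(P)\le g_0(P')$ whenever $P'$ is a descendant exactly $j$ levels below $P$. If $j=1$, or if $D$ relates only nodes of equal depth, then Theorem 3.3 applies with $k=j-1$.

**Proof.** Let $Q\ne P_0$ and $Q\prec P$, and let $P'$ lie $j-1$ levels below $P$. There is a node $Q'\prec P'$ lying $j-1$ levels below $Q$. For $j=1$ take $Q'=Q$; otherwise use (D2) and equality of depths. Then

$$g_1(P')\ge g_0(P')\rhd g_0(Q')\ge g_1(Q^-).\qquad\square$$

For example, one may raise a consistent bound, at any chosen nodes, to the minimum of the original bounds of their sons. This can destroy consistency, so the theorems of [6] no longer apply. By the case $j=1$, it nevertheless never increases $T$, $B$ or $M$.

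## 4. A Necessary and Sufficient Condition for Monotonicity

We now fix $(\mathscr G,g)$ and $D$, and ask exactly when these lower bounds are never worse than weaker ones. The answer involves only two paths from the root.

Let $\operatorname{Anc}(P)$ be the set of proper ancestors of $P$. For a set $U$ of nodes, let $N(U)$ consist of $P_0$ and the sons of members of $U$. Call $U$ *executable* if it has a listing $V_1,\dots,V_m$ in which each $V_i$ belongs to $N(\{V_1,\dots,V_{i-1}\})$ and is dominated by no node of that set.

A triple $(W,Q,R)$ of nodes is a *conflict* if the following hold.

**(C1)** $Q\prec R$, $R\notin\mathscr G\cup\operatorname{Anc}(Q)$, $W\in\operatorname{Anc}(Q)$, and $\operatorname{Anc}(W)\cap\mathscr G=\emptyset$.

**(C2)** For some $\theta\in[f^*,\infty]$, the relation $g(R)\rhd\theta$ fails, while either $g(W)\rhd\theta$, or $W\in\mathscr G$ and $g(W)\ge\theta$.

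**(C3)** No node of $N(\operatorname{Anc}(W)\cup\operatorname{Anc}(R))$ dominates $R$.

**(C4)** $\operatorname{Anc}(Q)\cup\operatorname{Anc}(R)$ is executable.

For all optimal solutions, (C2) says that $g(W)>\max\{g(R),f^*\}$, or that $W\in\mathscr G$ and $g(W)\ge g(R)$. For a single solution, it says that $g(W)>g(R)$ and $g(W)\ge f^*$. A consistent relation has no conflict, since it would give $g(R)\rhd g(Q)\ge g(W)\ge\theta$.

**Theorem 4.1.** The following are equivalent. In (ii) and (iii), $\beta_1$ ranges over all triples $(\mathscr G,g,u)$ with the given $\mathscr G$ and $g$, $\beta_2$ over all weaker triples, and $h$ over all heuristic functions.

(i) There is no conflict.

(ii) Always $E_1(t)\subset E_2(t)$ for all $t$.

(iii) For every assignment of positive costs to the nodes, the total cost of the nodes decomposed by $A_1$ is always at most that for $A_2$.

These conditions imply $T(A_1)\le T(A_2)$, $B(A_1)\le B(A_2)$ and $M(A_1)\le M(A_2)$. They can be tested in time polynomial in $|\mathscr P|$.

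**Proof.** (i)$\Rightarrow$(ii). Suppose that (ii) fails, and let $R=S_t$ be the first node decomposed by $A_1$ but not by $A_2$. Then $N_1(t')\subset N_2(t')$ for $t'<t$, so $A_2$ tests $R$. By Lemma 3.2(a), it must terminate $R$ by dominance. Thus $Q\prec R$ for some $Q\in N_2(t-1)\setminus N_1(t-1)$.

Let $W$ be the ancestor of $Q$ nearest the root that is not in $E_1(t-1)$. It is a proper ancestor, so $A_2$ decomposed it before step $t$, and $A_1$ terminated it at that same step. The inclusion of the generated sets rules out termination by dominance. Hence $W\in K(t-1)$.

Now $A_1$ decomposes $R$ and $\operatorname{Anc}(W)$, while $A_2$ decomposes $\operatorname{Anc}(Q)$ but not $R$. This gives (C1). Condition (C2) holds with $\theta=z_1(t)$, because the incumbent value never increases. Condition (C3) holds because $A_1$ has generated all the nodes in question when it decomposes $R$. Finally, $A_2$ decomposes all of $\operatorname{Anc}(Q)\cup\operatorname{Anc}(R)$, and its order on this set verifies (C4).

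(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Suppose that $(W,Q,R)$ is a conflict, with $\theta$ as in (C2) and a listing $V_1,\dots,V_m$ as in (C4). By (C1) and (C2), $W$ is not an ancestor of $R$. Choose $h$ so that the common order begins $V_1,\dots,V_m,R$. Put $u=f$ on $\mathscr G$, $u(P_0)=\theta$, and $u=\infty$ elsewhere. Take $\beta_2=(\mathscr T,g_2,u)$, where $g_2=\min\{g,f^*-1\}$ outside $\mathscr T$.

The algorithm $A_2$ can terminate a non-leaf node only by dominance. It therefore decomposes $V_1,\dots,V_m$, generates $Q$, and terminates $R$.

In its first $m$ steps, $A_1$ generates only nodes that $A_2$ has also generated, so its dominance test terminates nothing. If it tests $W$, it terminates $W$ by (C2). Thus it decomposes only nodes of $\operatorname{Anc}(W)\cup\operatorname{Anc}(R)$. The only node of $\mathscr G$ that it can test during these steps is $W$, and in that case $u(W)=g(W)\ge\theta$. Its incumbent value therefore stays at $\theta$. By (C2), it decomposes all of $\operatorname{Anc}(R)$. By (C2) and (C3), it then decomposes $R$. Giving $R$ cost $|\mathscr P|+1$ and all other nodes cost $1$ contradicts (iii).

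The inequalities for $T$, $B$ and $M$ follow from (ii) as in Theorem 3.3.

To test (i), examine all triples. Only (C4) is not a direct check. Each initial segment of a listing has the form $\operatorname{Anc}(Q')\cup\operatorname{Anc}(R')$, with $Q'$ and $R'$ ancestors of $Q$ and $R$. There are at most $|\mathscr P|^2$ such sets. Whether one can be extended by a given node depends only on the set, so (C4) is a reachability problem of polynomial size. $\square$

**Remark.** The counterexample in this proof keeps $u$ fixed, as in Theorem 3.3 of [6]. If $\mathscr G=\mathscr T$ and $g$ is finite, one may instead keep $g$ fixed and take $u_2=\infty$ outside $\mathscr T$. Then $z_2=\infty$ during the first $m$ steps, and the same proof applies. In this case the condition is also necessary for monotonicity in the upper bounding function alone.

One might ask for a criterion for unit costs only, where extra nodes may be offset by savings elsewhere. Unless P = NP, no such criterion can be tested in polynomial time.

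**Theorem 4.2.** Given an explicit tree, $f$, $D$ and $(\mathscr G,g)$, it is coNP-hard to decide whether $T(A_1)\le T(A_2)$ for all $u$, $\beta_2$ and $h$.

**Proof.** We reduce from set covering [7]. Given subsets $X_1,\dots,X_m$ of $\{1,\dots,n\}$, with $n\ge2$, and an integer $1\le r\le m$, the question is whether at most $r$ of them cover the set. Put $w=r+1$ and $L=nw-r-1\ge1$.

Attach to the root $n$ *element chains*, each consisting of $w$ non-leaf nodes followed by a leaf of value $2$. Attach also a chain $W_1,\dots,W_L$. Give $W_L$ sons $V_1,\dots,V_m$, and give each $V_j$ one son $Q_j$, a leaf of value $1$. Let $Q_j$ dominate all nodes of element chain $i$ for each $i\in X_j$. Let $\mathscr G$ consist of the leaves and the subtree rooted at $W_1$, and put $g=0$ outside $\mathscr G$.

For every $u$ and $h$, the algorithm $A_1$ terminates $W_1$, and $T(A_1)=1+nw$. For any $A_2$, let $J$ be the set of indices $j$ for which $V_j$ is decomposed. Let $q$ be the number of elements not covered by the sets $X_j$, $j\in J$. The chains of these elements are fully decomposed. If $J=\emptyset$, then $T(A_2)\ge T(A_1)$. Otherwise

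$$T(A_2)\ge1+L+|J|+wq=nw-r+|J|+wq.$$

Thus $T(A_2)<T(A_1)$ forces $q=0$ and $|J|\le r$.

Conversely, let $J$ index a cover of size at most $r$. Remove $W_1,\dots,W_L$ and the $V_j$, $j\in J$, from $\mathscr G$, lower their bounds to $0$, and let $h$ select them immediately after the root. Then $T(A_2)=1+L+|J|\le nw<T(A_1)$. $\square$

## 5. Power of Bounding Functions under Best-Bound Search

In this section all optimal solutions are sought. We use (D2) in the strict form $Q'\prec P'$, as does the proof of Lemma 4.2 in [6]. The two forms agree if $D$ never relates a node to one of its proper ancestors or proper descendants.

Under best-bound search, the bounds also determine the order of testing. The analogue of Theorem 3.3 then fails already for $k=1$.

**Theorem 5.1.** For each $n\ge2$ there is an example with $b=2$ in which both algorithms use best-bound search, only $g$ is tightened, $D$ is $1$-consistent with $\beta_1$, and

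$$T(A_1)=2^n+n,\qquad T(A_2)=n+2.$$

**Proof.** One son $R$ of the root is the root of a complete binary tree of height $n$, with leaves of value $n+3$. The other begins a chain $Q_1,\dots,Q_{n+1}$, ending in a leaf of value $n+2$. For $d\ge2$, let $Q_d$ dominate all descendants of $R$ of depth $d$. Take $\mathscr G=\mathscr T$ and $u=\infty$ outside $\mathscr T$.

Put $g_1(P_0)=0$ and $g_1(Q_d)=d+3/2$ for $d\le n$. On non-leaf descendants of $R$, let $g_1$ equal the depth. Since $g_1(Q_d^-)=d+1/2<d+1$, the relation is $1$-consistent. By induction on $d$, all non-leaf descendants of $R$ of depth $d$ are selected before $Q_{d-1}$, and hence before their dominator is generated. Thus $A_1$ decomposes all $2^n+n$ non-leaf nodes.

Obtain $g_2$ by lowering the bounds of $Q_1,\dots,Q_n$ to $0$. Then $A_2$ decomposes only $P_0,Q_1,\dots,Q_n$ and $R$. $\square$

Here each dominator is generated too late to terminate its target. Let $A_1^+$ be the variant of $A_1$ that terminates $P$ whenever a generated node dominates *any ancestor* of $P$. By (D1), this test never terminates a node of value $f^*$, so the algorithm remains correct.

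**Theorem 5.2.** Let $A_1$ use best-bound search, and let $D$ be $k$-consistent with $\beta_1$. Let $A_2$ use a weaker triple and any search function. Then

$$T(A_1^+)\le b^kT(A_2),$$

and the factor $b^k$ cannot be reduced. If $k=0$, then also $T(A_1)\le T(A_2)$.

**Proof.** Call a node *free* if no node of $\mathscr P$ dominates it. By the strict form of (D2), ancestors of free nodes are free. Following [6, Lemma 4.2], consider

$$C=\{P\notin\mathscr G_1\mid P\text{ is free and }g_1(P)\le f^*\}.$$

This set is closed under taking ancestors, and none of the three algorithms can terminate one of its members. Hence all three decompose $C$, and $|C|\le T(A_2)$. If $C$ is empty, then $P_0\in\mathscr G_1$ and the inequalities are trivial. Otherwise, a path of nodes of value $f^*$ leaves $C$ at a node of $\partial C\cap\mathscr G_1$, which $A_1$ and $A_1^+$ do not decompose.

These two algorithms decompose only nodes with $g_1\le f^*$. Indeed, some node of value $f^*$ is active until such a node in $\mathscr G_1$ is tested, and from then on $z=f^*$.

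Suppose that $A_1^+$ decomposes a node $P'$ lying $k$ levels below some $R\in\partial C$. Then $R\notin\mathscr G_1$ and $g_1(R)\le f^*$, so $R$ is not free. Choose a $\prec$-minimal node $Q$ dominating $R$. This node is free.

We claim that $Q$ has been generated when $P'$ is selected. This is clear if $Q=P_0$. Otherwise, $k$-consistency gives

$$g_1(X)<g_1(P')\le f^*\qquad(X\in\operatorname{Anc}(Q)).$$

Since $g_1\ge f^*$ on $\mathscr G_1$, all these nodes $X$ belong to $C$. If $Q$ had not been generated, one of them would be active, contradicting the selection of $P'$.

Consequently $A_1^+$ terminates $P'$, a contradiction. Lemma 2.1 now gives $T(A_1^+)\le b^k|C|$. If $k=0$, then $P'=R$, and the same argument applies to $A_1$.

For sharpness with $k\ge1$, take the example of Theorem 3.1 and lower $g_2$ to $-1$ on $W$ and on the set $C$ of that example. Under best-bound search, $T(A_1^+)=b^kn$ and $T(A_2)=n+1$. Let $n\to\infty$. For $k=0$, take $D$ to be the identity and $A_2=A_1$. $\square$

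The case $k=0$ weakens the hypothesis of the bound on $T$ in [6, Theorem 4.3]. It is also close in spirit to the optimal efficiency theorem of [11].

## 6. Limits of Other Procedures

Could a different algorithm use the tighter bounds without the loss? Consider a *procedure* that may decompose any generated non-leaf node at any time, and may randomize. It may know the whole tree and $h$ in advance. It sees membership in $\mathscr G$, the values of $g$ and $u$, and the relation $D$ only on generated nodes. It must output $f^*$ with probability one on every $k$-consistent instance with at most $b$ sons per node. Its *cost* is the expected number of decompositions.

The proof below hides useful information at a random leaf. A related construction for inconsistent heuristics appears in [4, Theorem 12], and the averaging step is Yao's argument [12].

**Theorem 6.1.** Let $b\ge2$, $k\ge0$ and $n\ge2$, and put

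$$\Lambda=b^kn-\frac{b^k-1}{b-1},\qquad m=\lceil2\log_2\Lambda\rceil.$$

For every procedure there is an instance, $k$-consistent with its triple $\beta_1$, on which the cost is at least $\Lambda-1$. On the same instance, ordinary depth-first branch-and-bound decomposes only $n+m+1$ nodes after a suitable lowering of $g_1$ alone. The same is true after a suitable raising of $u_1(P_0)$ alone.

**Proof.** Begin with an ordered tree having a set $C$ of $n$ non-leaf nodes, each with $b$ sons. The search is depth-first from left to right. Let $H$ and $O$ be the first and last nodes of $\partial C$. Keep $O$ as a leaf of value $1$. Make each of the other $(b-1)n-1$ nodes of $\partial C$ the root of a complete $b$-ary tree of height $k$, called a *side tree*.

Make $H$ the root of a complete binary tree of height $m$, with bottom nodes $Y_1,\dots,Y_{2^m}$. Give each $Y_j$ one son $Z_j$, a leaf. Exactly $\Lambda$ non-leaf nodes lie outside the subtree of $H$. Put $g_1=0$ on them.

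Number the non-leaf nodes in the subtree of $H$ by $2,3,\dots$ in preorder, visiting *right* sons first, and let $g_1$ be this number. Take $\mathscr G=\mathscr T$, $u_1(P_0)=1$, and $u_1=\infty$ at other non-leaf nodes. Put $F=2^{m+2}$.

In the instance $I_0$, all leaves except $O$ have value $F+1$, and $D$ is the identity. The instance $I_j$, for $1\le j\le2^m$, differs in two respects. First, $f(Z_j)=F$. Second, $Z_j$ dominates all nodes of the side trees, and all descendants of $H$ that follow $Z_j$ in the search order. Conditions (D1) and (D2) hold. No descendant of $H$ is eligible, and the side trees have height $k$. Thus every instance is $k$-consistent.

*Weaker bounds on $I_j$.* First, lower $g_1$ to $0$ on the path from $H$ to $Y_j$. Alternatively, raise $u_1(P_0)$ to $g_1(Y_j)+1/2$. In either case the $m+1$ nodes of this path are decomposed. Nodes branching off to its left fail the lower bound test; in the second case, this is because their numbers exceed that of $Y_j$. Once $Z_j$ is generated, it dominates the nodes branching off to the right and all side trees. Together with $C$, exactly $n+m+1$ nodes are decomposed.

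*The procedure.* On $I_0$, it must with probability one decompose all $\Lambda$ non-leaf nodes outside the subtree of $H$. Suppose that it omits such a node $V$ with positive probability. Choose a leaf below $V$ outside that subtree, and change its value to $1/2$. The resulting instance is valid and $k$-consistent. It is indistinguishable from $I_0$ unless $V$ is decomposed, so the procedure errs on one of the two instances with positive probability.

Now fix the random choices. The computations on $I_0$ and $I_j$ agree until $Y_j$ is decomposed. The first $\Lambda$ decompositions on $I_0$ include at most $\Lambda$ of the nodes $Y_j$. For every other $j$, the procedure also makes at least $\Lambda$ decompositions on $I_j$. Averaging over $j$ and the random choices, some $I_j$ has cost at least

$$\Lambda(1-\Lambda2^{-m})\ge\Lambda-1.\qquad\square$$

For fixed $b$ and $k$, the ratio $(\Lambda-1)/(n+m+1)$ tends to $b^k$ as $n\to\infty$. By Theorem 3.3, the ordinary algorithm therefore has the best possible worst-case factor among all procedures. This holds separately for lower and for upper bounding functions.

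For $b=n=2$, the theorem compares a cost of at least $2^k$ with at most $2k+5$ decompositions. Hence no procedure correct on all instances can both have a cost that is monotone in $g$ (or in $u$) and always be as efficient as ordinary depth-first branch-and-bound.

## 7. Further Comments

Table 1 summarizes the bounds on the effect of tightening.

**Table 1.** Worst-case factor $\sup T(A_1)/T(A_2)$ with at most $b$ sons per node. The last two rows use the assumptions of Section 5.

| Search used with the tighter bounds | $0$-consistent | $k$-consistent, $k\ge1$ | Theorems |
|---|---|---|---|
| Heuristic, depth-first or breadth-first | $1$ | $b^k$ | 3.1, 3.3 |
| Best-bound | $1$ | unbounded | 5.1, 5.2 |
| Best-bound with the ancestor test | $1$ | $b^k$ | 5.2 |

Some questions remain. The necessity in Theorem 4.1 uses the freedom to choose $h$. If only depth-first or only breadth-first search is allowed, absence of conflicts is still sufficient, but we have not determined the exact condition. We have also not treated best-bound search for a single solution, where tie breaking matters even without dominance [3, 6]. Finally, the examples are abstract branching structures, and show what the axioms permit. For a particular problem, Theorem 3.3 reduces the task to estimating the delay $k$, as Corollary 3.4 does for look-ahead bounds.

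## References

[1] Cheng, H., and Basu, A.: Theoretical Challenges in Learning for Branch-and-Cut. arXiv:2601.23249, 2026.

[2] de Bruin, A., Kindervater, G. A. P., and Trienekens, H. W. J. M.: Asynchronous Parallel Branch and Bound and Anomalies. Report EUR-FEW-CS-95-05, Erasmus University Rotterdam, 1995.

[3] Dechter, R., and Pearl, J.: Generalized Best-First Search Strategies and the Optimality of A*. *J. of ACM*, Vol.32 (1985), 505-536.

[4] Helmert, M., Lattimore, T., Lelis, L. H. S., Orseau, L., and Sturtevant, N. R.: Iterative Budgeted Exponential Search. arXiv:1907.13062, 2019.

[5] Ibaraki, T.: Theoretical Comparisons of Search Strategies in Branch-and-Bound Algorithms. *International J. of Computer and Information Sciences*, Vol.5 (1976), 315-344.

[6] Ibaraki, T.: The Power of Upper and Lower Bounding Functions in Branch-and-Bound Algorithms. *J. of the Operations Research Society of Japan*, Vol.25, No.3 (1982).

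[7] Karp, R. M.: Reducibility among Combinatorial Problems. In *Complexity of Computer Computations*, Plenum Press, 85-103, 1972.

[8] Kohler, W. H., and Steiglitz, K.: Characterization and Theoretical Comparison of Branch-and-Bound Algorithms for Permutation Problems. *J. of ACM*, Vol.21 (1974), 140-156.

[9] Li, G.-J., and Wah, B. W.: How to Cope with Anomalies in Parallel Approximate Branch-and-Bound Algorithms. *Proc. AAAI Conference on Artificial Intelligence*, 1984.

[10] Shah, P., Dey, S. S., and Molinaro, M.: Non-Monotonicity of Branching Rules with respect to Linear Relaxations. arXiv:2402.05213, 2024.

[11] Torralba, Á.: On the Optimal Efficiency of A* with Dominance Pruning. *Proc. AAAI Conference on Artificial Intelligence*, Vol.35 (2021), 12007-12014.

[12] Yao, A. C.-C.: Probabilistic Computations: Toward a Unified Measure of Complexity. *Proc. 18th Annual Symposium on Foundations of Computer Science* (1977), 222-227.
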